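# Approximate Maximal Margin Classification in a Black-Box Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line large margin classification in an arbitrary norm, available only through subgradients of the norm and of its dual. We give one Perceptron-like algorithm that has a dimension-free bound on its number of corrections whenever any algorithm, efficient or not, has one. On data with margin $\gamma$ it reaches margin $(1-\alpha)\gamma$ after at most $(2/(\alpha\gamma))^{O(d)}$ corrections, where $d$ is the optimal mistake bound of the norm at one fixed margin. It needs no regularizer, does not know $d$ or $\gamma$, and makes a constant number of oracle calls per correction. Earlier dimension-free methods of this generality have bounds exponential in a power of $1/\gamma$.

We show that the exponent $O(d)$ is optimal. For norms within a factor $D$ of an unknown Euclidean norm, we find the exponent exactly. In high dimension, the best mistake bound achievable with subexponentially many oracle calls is
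$$\Theta_D\big(\gamma^{-\pi/\arcsin(1/D)}\big),$$
although $D^2/\gamma^2$ is achievable when the norm is fully known.

**Keywords:** Large Margin, On-line Learning, Perceptron Algorithm, Oracle Complexity, Normed Spaces

## 1. Introduction

The margin of a linear classifier depends on a norm, and the choice of norm expresses prior knowledge about the target. Gentile's (2001) algorithm $\mathrm{ALMA}_p$ approximates the maximal $p$-norm margin $\gamma$ to within a factor $1-\alpha$ after $O((p-1)/(\alpha\gamma)^2)$ corrections. The bound is independent of the dimension. Each correction takes a few vector operations and the gradients of the squared norm and of its dual.

Subgradients make sense for every norm, but the analysis of $\mathrm{ALMA}_p$ requires smoothness. A bounded change of norm has little effect on the optimal mistake bound, yet it can ruin the Perceptron update (Remark 1). We therefore ask whether one efficient algorithm can handle every norm in which large margin classifiers are learnable, and at what cost.

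Previous work gives three kinds of partial answers.

- **Suitable regularizers exist.** Srebro et al. (2011), building on Pisier (1975), show that mirror descent is nearly optimal with the right regularizer. That regularizer is defined by an optimization over all martingales. Gatmiry et al. (2025) compute a nearly optimal one in time exponential in the dimension.
- **Some efficient methods pay for the dimension.** Cutting planes (Maass and Turán, 1994) and perturbed leaders (Kalai and Vempala, 2005) have bounds polynomial in the dimension.
- **Some oracle methods pay exponentially for accuracy.** Learners with a consistency oracle (Assos et al., 2023; Kozachinskiy and Steifer, 2024) have bounds exponential in the optimal mistake bound. One can also best-respond to calibrated forecasts, which can be produced without knowing the norm (Fishelson et al., 2025; Fishelson and Mohri, 2026). For margin $\gamma$, both routes give bounds exponential in a power of $1/\gamma$.

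Our first contribution is an algorithm, called FALMA (Filtered ALMA), whose bound is dimension-free and polynomial in $1/(\alpha\gamma)$ for every learnable norm. It passes the examples through a linear filter, applies the subgradient map, and filters the result again. The same construction gives dimension-free regret $O(T^{1-c})$ for on-line linear optimization, with $c>0$ depending on the norm.

Our second contribution determines the price of black-box access. The degree of the polynomial is optimal up to a constant factor. For norms within a factor $D$ of a Euclidean norm, the optimal degree is exactly $\pi/\arcsin(1/D)$. This equals the Perceptron exponent $2$ at $D=1$, equals $4$ at $D=\sqrt2$, and equals $6$ at $D=2$. The lower bounds allow randomization, nonlinear predictions, and a number of oracle calls exponential in the dimension.

Several ingredients have earlier sources. Comparing past and future averages over many time scales is used in selective prediction (Drucker, 2013) and in the calibration papers above. Our cascade of filters is an algorithmic counterpart of Pisier's submultiplicativity argument. The device that keeps weights in the unit ball is the gauge projection of Mhammedi (2022); see also Cutkosky and Orabona (2018). The lower bounds combine hidden random directions (Nemirovski, 1994) with the bases of Babenko (1948) and the angle argument of Helson and Szegő (1960).

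Section 2 fixes the model. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2. Preliminaries and notation

Let $\|\cdot\|$ be a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. An *example* is a pair $(x,y)$ with $\|x\|\le1$ and $y\in\{-1,+1\}$. The *margin* of a sequence of examples is
$$\gamma^*=\max_{\|u\|_*\le1}\ \min_t\ y_t\,u\cdot x_t .$$

An on-line learner sees $x_t$, predicts a label, and then receives $y_t$. For a learner with weight vector $w$, we count $y_t\,w\cdot x_t\le0$ as a mistake. A trial in which it updates its state is a *correction*.

Let $M(\gamma)$ be the least worst-case number of mistakes of a deterministic learner on sequences with margin at least $\gamma$. This learner knows the norm completely and has no computational restrictions. We measure the learnability of the norm by
$$d=M(10^{-4}).$$
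For instance, $d=O(p)$ for the $p$-norm with $p\ge2$. If a family of norms has a dimension-free mistake bound at every margin, then $d$ is bounded on that family.

A *black-box* learner accesses the norm through two oracles. The first returns a subgradient $J(s)$ of $\frac12\|\cdot\|^2$ at $s$, that is, a vector with
$$\|J(s)\|_*=\|s\|,\qquad J(s)\cdot s=\|s\|^2.$$
This amounts to one linear optimization over the dual unit ball. The second oracle, $J_*$, does the same for the dual norm. For $p$-norms, $J$ and $J_*$ are Gentile's maps $\mathbf f^{-1}$ and $\mathbf f$. Our upper bounds hold however the oracles break ties.

The norm is *$D$-Euclidean* if some inner product $\langle\cdot,\cdot\rangle$, with norm $|\cdot|$, satisfies
$$|x|\le\|x\|\le D|x|\quad\text{for all }x.$$
The Perceptron algorithm for that inner product gives $M(\gamma)\le D^2/\gamma^2$. A black-box learner is not told the inner product. We write
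$$b(D)=\frac{\arcsin(1/D)}{\pi}\in(0,\tfrac12].$$

We use the standard inequality behind the $p$-norm algorithms (Grove et al., 2001; Gentile, 2001). For $p\ge2$,
$$\|s+x\|_p^2\le\|s\|_p^2+\nabla\|s\|_p^2\cdot x+(p-1)\|x\|_p^2. \tag{1}$$

For a sequence $(a_k)$, put $\hat a(\zeta)=\sum_k a_k\zeta^k$. Integrals are over the unit circle with its uniform probability measure. For a random vector $Y$, put $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$. The average of $z_1,\dots,z_T$ is $\bar z$.

**Remark 1** *The obvious black-box algorithms fail. Index the coordinates by $0,\dots,n-1$ and take the $\sqrt8$-Euclidean norm*
$$\|x\|=\max\{\|x\|_2,\ 2\max_{i\ge1}|(e_0+e_i)\cdot x|\}.$$
*The positive examples $x_t=(e_0-e_t)/2$, $1\le t\le n-2$, have margin $1$. After $t$ of them, $u=2(e_0+e_{t+1})$ is a maximal margin hyperplane, and $tu$ is a valid value of $J(x_1+\dots+x_t)$. But $u\cdot x_{t+1}=0$. So both the generalized Perceptron update and exact margin maximization can err on every example.*

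The following inequalities take the place of smoothness.

**Lemma 2** *For every norm and all $s,r\in\mathbb R^n$,*
$$2J(s)\cdot r\ge\|s\|^2-\|s-r\|^2. \tag{2}$$
*If the norm is $D$-Euclidean and $\rho=\sqrt{1-D^{-2}}=\cos(\pi b(D))$, then*
$$J(s)\cdot r\ge D^2\Big(\langle s,r\rangle-\frac\rho2\big(|s|^2+|r|^2\big)\Big). \tag{3}$$

**Proof.** Inequality (2) is the subgradient inequality. Applying it to $\rho r$ gives
$$2\rho\,J(s)\cdot r\ge|s|^2-D^2|s-\rho r|^2.$$
For $D>1$, expand, use $D^2-1=D^2\rho^2$, and divide by $2\rho$. For $D=1$ we have $J(s)\cdot r=\langle s,r\rangle$. ∎

## 3. The filtered large margin algorithm FALMA

A *routine of length $T$* outputs vectors $v_1,\dots,v_T$ and receives a vector $z_k$ after outputting $v_k$. It has *accuracy $\epsilon$* if, for all inputs with $\|z_k\|\le1$,
$$\frac1T\sum_{k=1}^T v_k\cdot z_k\ \ge\ \frac{\|\bar z\|^2}{\epsilon^2}-1. \tag{4}$$
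In particular, if $v_k\cdot z_k\le0$ for every $k$, then $\|\bar z\|\le\epsilon$.

FALMA runs a schedule of routines, as shown in Figure 1. Like $\mathrm{ALMA}_p$, it maintains an upper estimate $\hat\gamma$ of the unknown margin.

> **Algorithm** FALMA$(\alpha;\mathcal L_1,\mathcal L_2,\dots)$, with $\alpha\in(0,1]$ and finite lists of routines $\mathcal L_i$.
>
> **Initialization:** $\hat\gamma=1$.
>
> **In phase** $i=1,2,\dots$, run each routine of $\mathcal L_i$ from scratch $\lceil2/\alpha\rceil$ times. In a run of length $T$, **for** $k=1,\dots,T$:
>
> 1. Get $v_k$ and set $w=v_k/\|v_k\|_*$, or $w=0$ if $v_k=0$.
> 2. Predict with $w$ until an example has $y\,w\cdot x\le(1-\alpha)\hat\gamma$.
> 3. Set $g_k=yx$ and give the routine $z_k=\frac12\big(g_k-\max\{0,w\cdot g_k\}\,J_*(w)\big)$.
>
> **After each run**, set $\hat\gamma\leftarrow\min\{\hat\gamma,\|\bar g\|\}$.

*Figure 1: The algorithm FALMA.*

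We use two families of routines.

**The tree routine.** Let $N=2^{10m}$. For $0\le i\le m$, divide $\{1,\dots,N\}$ into $2^{10i}$ equal consecutive *blocks of level $i$*. Define a filter $\Phi$ on sequences of length $N$ by
$$(\Phi z)_k=\frac1m\sum_{i=1}^m\big(\text{average of $z$ over the level-$i$ block just before the one containing $k$}\big).$$
A missing block contributes zero. Put
$$\Psi(z)=4\,\Phi J(\Phi z),$$
where $J$ acts term by term. The $k$-th term of $\Psi(z)$ depends only on $z_1,\dots,z_{k-1}$.

The routine $\mathrm{Tree}(m,L)$ has length $N^L$. For each $j=0,\dots,L-1$, it divides its input into consecutive groups of $N^j$ vectors and replaces each group by its average. It cuts this sequence of averages into segments of length $N$ and applies $\Psi$ to each segment. Let $v_k^{(j)}$ be the resulting term at the group containing $k$. The output is
$$v_k=\sum_{j=0}^{L-1}4^{j+1}v_k^{(j)}.$$

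**The fractional routine.** Let $\kappa=1-1/T$ and $F(\zeta)=(1-\kappa\zeta)^{-b(D)}=\sum_{j\ge0}c_j\zeta^j$. The routine $\mathrm{Frac}(D,T)$ has length $T$ and computes
$$s_k=\sum_{j\le k}c_{k-j}z_j,\qquad v_k=\frac1{4D^2}\sum_{j<k}c_{k-1-j}J(s_j).$$
When $D=1$, the map $J$ is linear and $F^2=(1-\kappa\zeta)^{-1}$. The routine is then the Perceptron update with a slight discount.

**Theorem 3** *There is an absolute constant $C$ for which the following hold in every dimension and for every norm.*

1. *Let $\mathcal L_i=\{\mathrm{Tree}(m,\lfloor i/m\rfloor):1\le m\le i\}$. On any sequence with margin $\gamma^*>0$, the number of corrections of FALMA is at most*
$$\left(\frac2{\alpha\gamma^*}\right)^{Cd}.$$

2. *Suppose the norm is $D$-Euclidean, and let $\mathcal L_i=\{\mathrm{Frac}(D,2^i)\}$. Then the number of corrections is at most*
$$\frac{12}\alpha\left(\frac{172D^2}{\alpha\gamma^*}\right)^{\pi/\arcsin(1/D)}.$$

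3. *Given $d$ and $T$, a black-box algorithm making $O(T)$ oracle calls can choose vectors $w_t$ with $\|w_t\|_*\le1$, each before seeing $g_t$, so that for all $g_1,\dots,g_T$ in the unit ball,*
$$\max_{\|u\|_*\le1}\sum_{t=1}^T(u-w_t)\cdot g_t\le8\,T^{1-1/(Cd)}.$$

*In parts 1 and 2 we have $\hat\gamma\ge\gamma^*$ at all times. Thus every trial with $y\,w\cdot x\le(1-\alpha)\gamma^*$ is a correction.*

The proof uses three lemmas. The first converts the existence of a learner into a martingale inequality, through the experts construction of Ben-David et al. (2009). That learner appears only in the analysis.

**Lemma 4** *There is an absolute integer $C_0$ with the following property. Let $\ell\ge C_0d$, let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs, and let each $x_i\in\mathbb R^n$ be a function of $\sigma_1,\dots,\sigma_{i-1}$. Then*
$$\Big\|\sum_i\sigma_ix_i\Big\|_{L_2}\le\frac{\sqrt\ell}{160}\,V,\qquad\text{where }V^2=\sum_i\mathbb E\|x_i\|^2.$$

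**Proof.** Choose $e,e^*$ with $\|e\|=\|e^*\|_*=e^*\cdot e=1$, and put
$$U=\{u:\|u\|_*\le3,\ u\cdot e=1\}.$$
Every vector of the dual unit ball has the form $u+ce^*$ with $u\in U$ and $|c|\le2$. Let $\mathcal A$ be a deterministic learner with mistake bound $d$ at margin $10^{-4}$. Put $\delta=1/640$.

We first use $\mathcal A$ to estimate $u\cdot x$, for $u\in U$ and $\|x\|\le1$. For $\theta\in\{-4,-4+\delta,\dots,4\}$, consider the instance $(x-\theta e)/5$, which lies in the unit ball. If $|u\cdot x-\theta|\ge\delta$, then $u/3$ labels it with margin at least $\delta/15>10^{-4}$.

Let the estimate $\hat\theta$ be the largest $\theta$ at which $\mathcal A$ currently predicts $+1$, or $-4$ if there is none.

- If $\hat\theta\ge u\cdot x+2\delta$, then $\mathcal A$ errs on the instance indexed by $\hat\theta$.
- If $\hat\theta\le u\cdot x-2\delta$, then $\mathcal A$ errs on the instance indexed by $\hat\theta+\delta$.

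In these two cases we append that labeled instance to the history of $\mathcal A$. Otherwise we leave the history unchanged. For a fixed $u$ there are at most $d$ such updates. The estimation error is always at most $7$.

Apply this procedure to the vectors $x_i/\|x_i\|$, with $0/0=0$. Its execution is determined by the update times and by which case occurs at each. There are $K\le(2\mathrm e\ell/d)^d$ such specifications. Each specification $h$ defines estimates $\hat\theta_i^h\in[-4,4]$ that depend only on $\sigma_1,\dots,\sigma_{i-1}$. (On nonseparable histories, define $\mathcal A$ arbitrarily.)

Put $Y_h=\sum_i\sigma_i\hat\theta_i^h\|x_i\|$. For every outcome of the signs, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_i\sigma_ix_i\Big\|\le2\Big|\sum_i\sigma_i\,e^*\cdot x_i\Big|+\max_h|Y_h|+\big(2\delta\sqrt\ell+7\sqrt d\big)\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
Applying (1) to the increments of $Y=(Y_h)$ with $p=2+\ln K$, we get
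$$\mathbb E\max_hY_h^2\le\mathbb E\|Y\|_p^2\le16(p-1)K^{2/p}V^2\le16\mathrm e^2(1+\ln K)V^2.$$
Therefore
$$\Big\|\sum_i\sigma_ix_i\Big\|_{L_2}\le\Big(2+4\mathrm e\sqrt{1+d\ln(2\mathrm e\ell/d)}+7\sqrt d+\frac{\sqrt\ell}{320}\Big)V.$$
The first three terms sum to at most $\sqrt\ell/320$ once $\ell/d$ exceeds an absolute constant. ∎

**Lemma 5** *If $m\ge C_0d$, then $\mathrm{Tree}(m,L)$ has accuracy $2^{-L}$.*

**Proof.** We first show that for arbitrary $z_1,\dots,z_N$,
$$\frac1N\sum_k\Psi(z)_k\cdot z_k\ge\|\bar z\|^2-\frac{Z^2}4,\qquad\text{where }Z^2=\frac1N\sum_k\|z_k\|^2. \tag{5}$$

Let $k$ be uniform on $\{1,\dots,N\}$, and put $s=(\Phi z)_k$ and $r=(\Phi^\top z)_k$. The transpose $\Phi^\top$ has the same description as $\Phi$, with "after" in place of "before". The left side of (5) equals $4\,\mathbb E\,J(s)\cdot r$.

Reveal the $10m$ binary digits of $k-1$ in order, most significant first. Let $\mathbb E_i$ be the conditional expectation given the first $10i$ digits, that is, given the level-$i$ block of $k$. We have
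$$s-r=\frac1m\sum_{i=1}^m\Delta_i,$$
where $\Delta_i$ is the average over the preceding level-$i$ block minus the average over the following one. By Jensen's inequality, $\|\Delta_i\|_{L_2}\le2Z$.

Put $B=2^{10}$. Within a block of level $i-1$, let $a_1,\dots,a_B$ be the averages of its sub-blocks, and let $a_0,a_{B+1}$ be those of the two adjacent level-$i$ blocks. Telescoping gives
$$\mathbb E_{i-1}\Delta_i=(a_0+a_1-a_B-a_{B+1})/B.$$
Each of these four averages, as a function of the random parent block, has $L_2$ norm at most $\sqrt B\,Z$. Hence $\|\mathbb E_{i-1}\Delta_i\|_{L_2}\le Z/8$.

Write the binary digits as signs $\sigma_j$. The vector $\Delta_i-\mathbb E_{i-1}\Delta_i$ is a sum of ten martingale differences $\sigma_jx_j$, where
$$x_j=\mathbb E[\sigma_j\Delta_i\mid\sigma_1,\dots,\sigma_{j-1}],\qquad\|x_j\|_{L_2}\le2Z.$$
By Lemma 4 with $\ell=10m$, the sum of all these differences has $L_2$ norm at most $2\ell Z/160=mZ/8$. It follows that
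$$\|s-r\|_{L_2}\le Z/4.$$

Next, let $a^{(i)}$ be the average over the last block of level $i$. Then $\|a^{(i)}\|\le B^{i/2}Z$ and
$$\mathbb Es=\bar z-\frac1m\sum_{i=1}^mB^{-i}a^{(i)}.$$
Thus $\|\mathbb Es-\bar z\|\le Z/32$, and so $\|\bar z\|^2\le2\mathbb E\|s\|^2+Z^2/512$. By (2),
$$4\,\mathbb E\,J(s)\cdot r\ge2\mathbb E\|s\|^2-2\mathbb E\|s-r\|^2\ge\|\bar z\|^2-\frac{Z^2}{512}-\frac{Z^2}8.$$
This proves (5).

Now take an input of length $T=N^L$ in the unit ball. Let $V_j$ be the mean squared norm of the averages of its groups of size $N^j$. Then $V_0\le1$ and $V_L=\|\bar z\|^2$. Averaging (5) over segments gives
$$\frac1T\sum_kv_k^{(j)}\cdot z_k\ge V_{j+1}-\frac{V_j}4.$$
Multiply by $4^{j+1}$ and sum over $j$. The right side telescopes to $4^LV_L-V_0$, which yields (4). ∎

**Lemma 6** *If the norm is $D$-Euclidean, then $\mathrm{Frac}(D,T)$ has accuracy $43D^2T^{-b(D)}$.*

**Proof.** Write $b=b(D)$ and $\rho=\cos\pi b$. Extend the input by zeros to all integer times, define $s_j$ for all $j\in\mathbb Z$ by the same formula, and put
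$$r_j=\sum_{k>j}c_{k-1-j}z_k.$$
Both sequences are square summable. Since $s_j=0$ for $j\le0$ and $r_j=0$ for $j\ge T$,
$$4D^2\sum_{k=1}^Tv_k\cdot z_k=\sum_{j\in\mathbb Z}J(s_j)\cdot r_j.$$
On the unit circle, $\hat s=F\hat z$ and $\hat r=\overline{\zeta F}\,\hat z$. Inequality (3) and Parseval's identity for the unknown inner product give
$$4\sum_kv_k\cdot z_k\ge\int\big(\operatorname{Re}(\zeta F^2)-\rho|F|^2\big)|\hat z|^2. \tag{6}$$

Write $1-\kappa\zeta=R\mathrm e^{\mathrm i\psi}$. Then $1/T\le R\le2$, $|\psi|<\pi/2$, and $\cos\psi\ge1/(TR)$. Since $|1-\zeta|\le R+1/T\le2R$, we have
$$|(1-\zeta)F^2|\le2R^{1-2b}\le4.$$
The function $\cos2b\psi$ is concave on $[0,\pi/2]$, and $1-\rho\ge1/(2D^2)$. Hence
$$\cos2b\psi-\rho\ge(1-\rho)\Big(1-\frac{2|\psi|}\pi\Big)\ge\frac{\cos\psi}{\pi D^2}.$$
Put $\mu=T^{-1}R^{-1-2b}$. As $\operatorname{Re}F^2=R^{-2b}\cos2b\psi$ and $\int|\hat z|^2\le T$, inequality (6) gives
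$$4\sum_kv_k\cdot z_k\ge\frac1{\pi D^2}\int\mu|\hat z|^2-4T. \tag{7}$$

To bound the integral, let $\chi$ be $1/T$ times the convolution of the indicators of the integer intervals $[2-T,T]$ and $[0,T-1]$. Then $\chi=1$ on $[1,T]$.

The transform of an interval of length $l$ has modulus at most $\min\{l,2/|1-\zeta|\}$. This is at most $(l/T+2)/R$, because $R\le1/T+|1-\zeta|$. Thus $|\hat\chi|\le12/(TR^2)$, and
$$\int\frac{|\hat\chi|^2}\mu\le\frac{144}T\int R^{2b-3}\le144\,T^{-2b}\int R^{-2}=\frac{144\,T^{-2b}}{1-\kappa^2}\le144\,T^{1-2b}.$$
Since $T\bar z=\int\hat z\,\overline{\hat\chi}$, the Cauchy–Schwarz inequality gives
$$\int\mu|\hat z|^2\ge\frac{T^{1+2b}|\bar z|^2}{144}\ge\frac{T^{1+2b}\|\bar z\|^2}{144D^2}.$$
Substituting in (7) proves (4) with $\epsilon^2=576\pi D^4T^{-2b}$. Finally, $576\pi<43^2$. ∎

**Proof of Theorem 3.** Let $u$ attain the margin. Every completed run has $\|\bar g\|\ge u\cdot\bar g\ge\gamma^*$, so $\hat\gamma\ge\gamma^*$ throughout.

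The vectors in Figure 1 satisfy $\|z_k\|\le1$, $v_k\cdot z_k\le0$, and $\|g_k-2z_k\|\le(1-\alpha)\hat\gamma$. A completed run of accuracy $\epsilon$ therefore has
$$\|\bar g\|\le(1-\alpha)\hat\gamma+2\epsilon. \tag{8}$$

Consider numbers with $\epsilon_0\ge1$ and $\epsilon_i\ge\epsilon_{i-1}/2$, such that $\mathcal L_i$ contains a routine of accuracy $\epsilon_i$ whenever $\epsilon_i<1$. We claim that $\hat\gamma\le4\epsilon_i/\alpha$ after phase $i$. This is immediate if $\epsilon_i\ge1$. Otherwise, induction and $\lceil2/\alpha\rceil$ applications of (8) give
$$\hat\gamma\le\mathrm e^{-2}\frac{4\epsilon_{i-1}}\alpha+\frac{2\epsilon_i}\alpha\le\frac{4\epsilon_i}\alpha.$$
Consequently, the first phase $I$ with $\epsilon_I<\alpha\gamma^*/4$ is never completed.

*Part 1.* Put $m_0=C_0d$. By Lemma 5 we may take $\epsilon_i=2^{-\lfloor i/m_0\rfloor}$, so $2^I\le(8/(\alpha\gamma^*))^{m_0}$. The number of corrections is at most
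$$\frac3\alpha\sum_{i\le I}i\,2^{10i}\le\frac6\alpha\,2^{11I}\le\left(\frac2{\alpha\gamma^*}\right)^{33m_0+3}.$$

*Part 2.* By Lemma 6 we may take $\epsilon_i=43D^22^{-ib(D)}$. Then
$$2^{I-1}\le\big(172D^2/(\alpha\gamma^*)\big)^{1/b(D)},$$
and the number of corrections is at most $(3/\alpha)2^{I+1}$.

*Part 3.* Given a routine of accuracy $\epsilon$, put $v_k'=\epsilon v_k/2$ and $w_k=v_k'/\max\{1,\|v_k'\|_*\}$. If $\|v_k'\|_*\le1$, feed it $z_k=g_k/2$. Otherwise, define $z_k$ as in Figure 1 with $w=w_k$. For $\|u\|_*\le1$,
$$(u-w_k)\cdot g_k\le2(u-v_k')\cdot z_k. \tag{9}$$
Indeed, (9) is an equality if $\|v_k'\|_*\le1$. Otherwise there are two cases.

- If $w_k\cdot g_k\le0$, then $2z_k=g_k$ and $v_k'\cdot g_k\le w_k\cdot g_k$.
- If $w_k\cdot g_k>0$, then $v_k'\cdot z_k=0$ and $2u\cdot z_k\ge(u-w_k)\cdot g_k$.

By (4), the average of $v_k'\cdot z_k$ is at least $\|\bar z\|^2/(2\epsilon)-\epsilon/2\ge\|\bar z\|-\epsilon$. So (9) bounds the average regret of a run by $2\epsilon$.

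Take $N=2^{10m_0}$ and $L=\lfloor\log_NT\rfloor$. If $L=0$, the trivial bound $2T$ suffices. Otherwise, run $\mathrm{Tree}(m_0,L)$ repeatedly, padding the last run with zeros in the analysis. The total length is at most $2T$, so the regret is at most $4T2^{-L}\le8T^{1-1/(10m_0)}$. ∎

**Remark 7** *In part 1, $\alpha$ is the only parameter. The first $k$ corrections use $O(k)$ oracle calls, since the $j$-th layer of the tree routine makes one call per $N^j$ inputs. With running block sums, the $k$-th correction takes $O(n\log(k+1))$ arithmetic operations and memory. Cycling through a finite training set until a pass has no correction produces a hyperplane with margin larger than $(1-\alpha)\gamma^*$.*

**Remark 8** *Part 3 covers nonseparable data. Set $g_t=y_tx_t$ on mistaken trials and $g_t=0$ otherwise. For every $\gamma>0$ and $\|u\|_*\le1$, the number of mistakes is then at most*
$$\frac1\gamma\sum_t\max\{0,\gamma-y_t\,u\cdot x_t\}+\frac8\gamma\,T^{1-1/(Cd)}.$$

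## 4. Lower bounds

In this section the learner may randomize, use any prediction rule, and call the oracles after seeing the current instance. Its only restriction is a budget of $Q\ge1$ calls in total. The oracle $J$ returns the subgradient of least Euclidean length.

**Theorem 9** *In each of the two cases below, let $n\ge3T^6\ln(8QT)$. For every black-box learner with budget $Q$, there are a norm on $\mathbb R^n$ of the stated kind and $T$ examples with margin at least $\gamma$ on which the learner makes at least $T/4$ mistakes in expectation.*

1. *Let $D>1$, and let $\gamma$ be sufficiently small in terms of $D$. The norm is $D$-Euclidean, and*
$$T=\big\lfloor(c_D/\gamma)^{\pi/\arcsin(1/D)}\big\rfloor$$
*for a constant $c_D>0$.*

2. *Let $p\ge2$ be an integer and let $\gamma\le1/10$. The norm satisfies $M(\gamma')\le900p/\gamma'^2$ for all $\gamma'>0$, and $T$ is an integer between $(10\gamma)^{-p}$ and $(5\gamma)^{-p}$.*

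The first case matches the exponent in part 2 of Theorem 3. The second has $d=O(p)$, so the exponent in part 1 of Theorem 3 cannot be replaced by $o(d)$.

### 4.1 Hiding a basis

For $a\in\mathbb R^T$, put
$$P_k^\pm a=(a_1,\dots,a_{k-1},\pm a_k,0,\dots,0),\qquad P_0^\pm a=0.$$

**Lemma 10** *Let $T\ge2$ and $D_0\ge1$. Suppose that a norm $|\cdot|_\circ$ on $\mathbb R^T$ satisfies, for all $k$, $a$ and both signs,*

- *(a) $|e_k|_\circ\le1$;*
- *(b) $|\sum_ta_t|\le A|a|_\circ$;*
- *(c) $|P_k^\pm a|_\circ^2\le D_0^2|a|_\circ^2+(D_0^2-1)\|a\|_2^2$.*

*Let $n\ge3T^6\ln(8QT)$. For every learner with budget $Q$, there are a norm on $\mathbb R^n$ and $T$ examples with margin at least $1/(3A)$ that cause at least $T/4$ expected mistakes. The norm satisfies*
$$\mathrm e^{-1/T}H(x)\le\|x\|\le D_0H(x),\qquad H(x)^2=|\Xi^\top x|_\circ^2+\|x\|_2^2, \tag{10}$$
*for some $n\times T$ matrix $\Xi$ with orthonormal columns.*

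**Proof.** Choose a uniformly random orthonormal system $\xi_1,\dots,\xi_T$ and independent uniform labels $y_1,\dots,y_T$. Let $\Xi$ have columns $y_t\xi_t$. With $\lambda=1+T^{-2}$, define
$$N_k(x)^2=\max_\pm|P_k^\pm\Xi^\top x|_\circ^2+\|x\|_2^2,\qquad\|x\|_{(t)}=\max_{0\le k\le t}\lambda^{-k}N_k(x).$$
The true norm is $\|\cdot\|=\|\cdot\|_{(T)}$. By (c) we have $N_k\le D_0H$, and clearly $N_T\ge H$. This proves (10).

The instances are $x_t=\xi_t/\sqrt2$, which lie in the unit ball by (a). By (b), the vector
$$u=\frac1{A\lambda^T}\sum_ty_t\xi_t$$
has dual norm at most $1$. Its margin is $1/(\sqrt2A\lambda^T)\ge1/(3A)$.

Because of the maximum over the two signs, $\|\cdot\|_{(t)}$ depends only on $\xi_1,\dots,\xi_t$ and $y_1,\dots,y_{t-1}$. Consider a simulation in which every call made when exactly $t$ instances have been seen is answered using $\|\cdot\|_{(t)}$. In this simulation the $t$-th prediction is independent of $y_t$, so the expected number of mistakes is $T/2$. It suffices to show that, with probability at least $3/4$, all simulated answers are the true ones.

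Define the open set
$$G_t=\{x:\ |\xi_j\cdot x|<T^{-3}\|x\|_2\text{ for all }j>t\}.$$
For $x\in G_t$ and $k>t$, property (a) gives
$$N_k(x)\le N_t(x)+T^{-2}\|x\|_2\le\lambda N_t(x).$$
Hence $\|\cdot\|$ and $\|\cdot\|_{(t)}$ agree on $G_t$, as do their subdifferentials.

Associate a vector $x$ with each simulated call: the query for $J$, or the answer for $J_*$. The simulated answer is correct if $x=0$ or $x\in G_t$. For $J$ this follows from the agreement just proved. For $J_*$, note that the squared norms are strictly convex. Thus $J_*(w)$ is the unique point at which $w$ is a subgradient of half the squared norm, and the same agreement applies.

The vector $x$ is determined by $\xi_1,\dots,\xi_t$, the labels, and the learner's coins. Given these, each later $\xi_j$ is uniform on the unit sphere of a subspace of dimension $n-t$. The standard bound on spherical caps gives, for $x\ne0$,
$$\Pr\big(|\xi_j\cdot x|\ge T^{-3}\|x\|_2\big)\le2\exp\Big(-\frac{n-T}{2T^6}\Big)\le\frac1{4QT}.$$
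A union bound over calls and indices shows that the simulation is correct with probability at least $3/4$. The true expected number of mistakes is thus at least $T/2-T/4$. Some fixed choice of directions and labels attains this average. ∎

### 4.2 Nearly Euclidean norms

**Proof of Theorem 9, case 1.** For $0<\beta\le1/2$, define a Euclidean norm on $\mathbb R^T$ by
$$|a|_\beta^2=\int|\hat a|^2\omega_\beta,\qquad\omega_\beta=|1-\zeta|^{2\beta-1}.$$
We first verify the Helson–Szegő estimate
$$|P_k^+a|_\beta\le\frac{|a|_\beta}{\sin\pi\beta}. \tag{11}$$

Write $a'=P_k^+a$ and $a''=a-a'$. The analytic function $h=\sin(\pi\beta)(1-\zeta)^{2\beta-1}$ belongs to the Hardy space $H^1$. Its argument on the circle has absolute value at most $\pi/2-\pi\beta$, so
$$|\omega_\beta-h|\le\omega_\beta\cos\pi\beta.$$
The product $\widehat{a''}\,\overline{\widehat{a'}}$ contains only positive powers of $\zeta$, so its integral against $h$ is zero. Therefore
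$$|\langle a'',a'\rangle_\beta|=\Big|\int\widehat{a''}\,\overline{\widehat{a'}}\,(\omega_\beta-h)\Big|\le\cos(\pi\beta)\,|a'|_\beta|a''|_\beta.$$
Expanding $|a'+a''|_\beta^2$ and minimizing over $|a''|_\beta$ proves (11).

Set $D_0=D\mathrm e^{-1/T}$, with $T$ large enough that $D_0\ge\sqrt D$. Put $\beta=b(D_0)$ and $\beta'=\min\{3\beta/2,1/2\}$. Then $\beta<\beta'<2\beta$. Below, $C_1,C_2,\dots$ depend only on $D$; they can be chosen uniformly for $D_0\in[\sqrt D,D]$.

The function $\omega_\beta^2/\omega_{\beta'}=|1-\zeta|^{4\beta-2\beta'-1}$ is integrable. So the Cauchy–Schwarz inequality gives, for every $a'$,
$$|\langle a',e_k\rangle_\beta|+|\langle a',e_k\rangle_{\beta'}|\le C_1|a'|_{\beta'}.$$
Take $a'=P_{k-1}^+a$, so that $P_k^\pm a=a'\pm a_ke_k$. Then
$$
\begin{aligned}
|P_k^\pm a|_\beta^2+|P_k^\pm a|_{\beta'}^2
&\le|a'|_\beta^2+|a'|_{\beta'}^2+2C_1|a_k|\,|a'|_{\beta'}+C_2a_k^2\\
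&\le D_0^2\big(|a|_\beta^2+|a|_{\beta'}^2\big)+C_3a_k^2.
\end{aligned}
$$
The last step uses (11). We have $1/\sin\pi\beta=D_0$ and $1/\sin\pi\beta'<D_0$, and the strict inequality leaves room to absorb the cross term.

Define
$$|a|_\circ^2=\big(|a|_\beta^2+|a|_{\beta'}^2\big)/C_4.$$
For large enough $C_4$, properties (a) and (c) hold. For (b), Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big|\sum_ta_t\Big|^2\le|a|_\beta^2\int\min\Big\{T,\frac2{|1-\zeta|}\Big\}^2|1-\zeta|^{1-2\beta}\le C_5T^{2\beta}|a|_\beta^2,$$
where the integral is split at $|1-\zeta|=1/T$. Since $\beta\le b(D)+C_6/T$, property (b) holds with $A=C_7T^{b(D)}$.

Apply Lemma 10. The norm $H$ is Euclidean, so (10) shows that $\|\cdot\|$ is $D$-Euclidean. With $c_D=1/(3C_7)$ and the stated value of $T$, the margin is at least $\gamma$. ∎

### 4.3 Norms with a small optimal mistake bound

**Proof of Theorem 9, case 2.** Put $N=2^p$, $L=\lfloor\log_2(1/(5\gamma))\rfloor$ and $T=N^L$. For $0\le j<L$, divide $[1,T]$ into consecutive cells of length $N^{j+1}$. Let $\mathcal I_j$ consist of the nonempty initial segments of these cells whose lengths are multiples of $N^j$. With $a(I)=\sum_{t\in I}a_t$, define
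$$|a|_\circ=\frac13\Big(\sum_{j=0}^{L-1}\sum_{I\in\mathcal I_j}\big|2^{-j}a(I)\big|^p\Big)^{1/p}.$$

Each index belongs to at most $N$ members of $\mathcal I_j$. Hence $|e_k|_\circ\le(2N)^{1/p}/3\le1$, which is (a). Since $[1,T]\in\mathcal I_{L-1}$, property (b) holds with $A=3\cdot2^{L-1}$.

For (c), fix $k<T$. The base-$N$ expansion of $k$ divides $[1,k]$ into consecutive intervals $I_{L-1},\dots,I_0$, where $I_i$ is empty or belongs to $\mathcal I_i$.

Applying $P_k^+$ preserves or annihilates $a(I)$ unless $I$ contains both $k$ and $k+1$. At most $N$ members of $\mathcal I_j$ contain both. For each of them, $I\cap[1,k]=I_j\cup\dots\cup I_0$, and so
$$2^{-j}\big|(P_k^+a)(I)\big|\le\sum_{i\le j}2^{-(j-i)}\,2^{-i}|a(I_i)|.$$
Young's convolution inequality now gives
$$|P_k^+a|_\circ\le(1+2N^{1/p})|a|_\circ=5|a|_\circ.$$
Since $P_k^-=2P_{k-1}^+-P_k^+$, property (c) holds with $D_0=15$.

Lemma 10 supplies the norm and the examples, with margin at least $2^{1-L}/9\ge\gamma$.

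It remains to bound $M$. The function $H^2$ is the sum of a squared $p$-norm of a linear image of $x$ and a squared Euclidean norm. Thus (1) holds with $H$ in place of $\|\cdot\|_p$. A learner that knows $H$ can predict with $\nabla H^2(s)$, where $s$ is the sum of $y_tx_t$ over its past mistakes. By (10), every instance has $H(x_t)\le2$. After $k$ mistakes on data with margin $\gamma'$,
$$k\gamma'\le\|s\|\le15H(s)\le30\sqrt{(p-1)k}.$$
Hence $M(\gamma')\le900p/\gamma'^2$. ∎

## 5. Conclusions and open problems

The two maps used by $\mathrm{ALMA}_p$ suffice for efficient, dimension-free margin approximation in every learnable norm. No smooth equivalent norm has to be found. What the learner loses by not knowing one is the exponent of $1/\gamma$, whose worst-case value is of order $d$ in general and exactly $\pi/\arcsin(1/D)$ for $D$-Euclidean norms.

Three questions remain.

1. Our lower bounds concern $\gamma$. We have not determined the optimal dependence on $\alpha$.
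2. The constants in the tree routine are far too large for practical use. The fractional routine is much simpler, but we have analyzed it only for nearly Euclidean norms and have not tested it experimentally. Is there a comparably simple routine for all learnable norms?
3. What is the exact exponent for norms within a factor $D$ of a subspace of $L_p$, when $p\ne2$?
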